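\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[ruled,vlined]{algorithm2e}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\score}{\mathrm{score}}
\newcommand{\plug}{\mathrm{plug\text{-}in}}
\newcommand{\sur}{\mathrm{sur}}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]

\title{A Short Proof of Stationarity for Decision-Focused\\ On-Policy Learning with Partial Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The decision-focused hybrid policy gradient method of Benslimane, Ye, Van Hentenryck, and Grigas learns a randomized policy for contextual linear optimization while fitting a nuisance cost model to partial feedback.
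Its $\calO(T^{-1/2})$ stationarity guarantee was obtained by bounding the regret of the nuisance model and converting that regret into gradient bias.
We give a direct proof.
The squared nuisance error appears with a positive sign in the one-step inequality for the policy and with a negative sign in the one for the nuisance model.
A weighted sum cancels it, and a single telescoping sum proves the theorem for both step-size schedules.
The argument needs no regret bound, no plug-in objective, and no bound on the policy gradient.
Under the original assumptions it yields the original explicit bounds with one additive term removed, and it also covers the surrogate variant.
\end{abstract}

\section{Introduction}

In sequential routing, pricing, and scheduling, a learner predicts a cost vector from a context, solves a linear optimization problem, and sees only the costs that its decision reveals. \citet{ben2026} proposed the decision-focused hybrid policy gradient (DFHPG) method for this setting. It updates a policy parameter $\theta$ by mixing an unbiased score function gradient with a plug-in gradient. The latter is computed from a nuisance cost model, whose parameter $\phi$ is learned from the same feedback. Their main theorem bounds the average squared policy gradient over $T$ rounds by $\calO(T^{-1/2})$.

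The original proof passes through online convex optimization. A recursion for the squared distance from $\phi_t$ to the true parameter $\phi^\star$ is turned into a regret bound, with a separate argument for each of two step-size schedules. Quadratic growth turns regret back into squared distance, distance controls the gradient of a bias function, and the averaged bias enters a descent analysis. Since the nuisance part of this chain begins and ends with the same distance, it is natural to ask whether regret is needed at all.

We show that it is not. Up to scaling and noise, a policy step loses at most $\kappa^2\|\phi_t-\phi^\star\|^2$ to bias, where $\kappa$ is a Lipschitz constant. In the same round, the nuisance step gains $\lambda\|\phi_t-\phi^\star\|^2$, where $\lambda$ is the strong convexity modulus. Giving the second step the weight $\kappa^2/\lambda$ removes the nuisance error before anything is summed over time.

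\paragraph{Contributions.}
\textit{First}, we prove the main theorem of \citet[Theorem~2.2, with the explicit constants of Theorem~C.5]{ben2026} from two short lemmas and one potential function. The proof uses only calculus, conditional expectation, and nonexpansiveness of Euclidean projection. \textit{Second}, both nuisance schedules become instances of one inequality, in which the gradient-bound term $(G^J)^2/\sqrt T$ of the original theorem does not appear. \textit{Third}, the surrogate theorem (their Theorems~2.3 and~D.6) follows by changing the objective and three constants.

\subsection{Literature review}

\paragraph{Decision-focused learning with partial feedback.}
\citet{elmachtoub2022} train cost predictors through the linear programs that use them, and \citet{hu2024} treat logged bandit data with least-squares nuisance models. The on-policy model, the algorithm, and the theorems studied here are due to \citet{ben2026}. So is the observation that one nuisance parameter is optimal under every policy, on which our proof also depends. The score function estimator goes back to \citet{williams1992}. We know of no other proof of the DFHPG guarantees.

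\paragraph{Coupled stochastic approximation.}
Adding a squared estimation error to a measure of progress is an established technique. The closest precedent for our cancellation is \citet{jiang2014}, who give the learning error a time-varying weight to prove almost sure convergence. Their objective is convex, and their learning problem does not depend on the decisions. \citet{chen2021} use the objective plus a squared tracking error for non-convex nested problems, including actor-critic methods. \citet{shen2022} prove a general $\calO(T^{-1/2})$ rate for coupled sequences under one-point strong monotonicity. Their non-convex theorem concerns unprojected updates with Lipschitz mean increments and step sizes of order $T^{-1/2}$, so it does not directly give the bounds below.

\paragraph{Stochastic gradient methods.}
Our two one-step calculations are classical. The policy step is the biased-gradient calculation of \citet[Lemma~2]{ajalloeian2020}, which extends that of \citet{ghadimi2013}. The nuisance step is the mean-square recursion found in \citet{nemirovski2009}, weighted by inverse step sizes as in \citet{hazan2007}. \citet{bansal2019} give a general account of potential-function proofs. Our contribution is to arrange these ideas into a shorter proof for DFHPG. Every calculation is written out, and no result from these papers is invoked.

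\section{Decision-focused on-policy learning with partial feedback}

We follow the model of \citet{ben2026}. Context--cost pairs $(x_t,c_t)$ are i.i.d., with regression function $f^\star(x):=\E[c\mid x]$. A fixed oracle $w^\star(\hat c)$ minimizes $\hat c^\top w$ over a compact set $\calW\subset\R^{d_w}$. Given $x$, the policy with parameter $\theta\in\R^{d_\theta}$ draws $\hat c$ from a density $p_\theta(\cdot\mid x)$, independently of $c$, and plays $w=w^\star(\hat c)$. The learner observes $v=H(w)c$. The matrix $H(w)$ is known, as is a vector $e(w)$ with $H(w)^\top e(w)=w$, so the realized cost $y=c^\top w=e(w)^\top v$ is available. Bandit, semi-bandit, and full feedback all have this form. The objective is the expected cost
\[
V(\theta):=\E_\theta[c^\top w]=\E_\theta\bigl[f^\star(x)^\top w^\star(\hat c)\bigr],
\]
where $\E_\theta$ averages over one round played with parameter $\theta$. All maps are assumed measurable.

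\subsection{Hybrid policy gradient algorithm}

The nuisance model $f_\phi$, $\phi\in\Phi$, estimates $f^\star$. Its loss in round $t$ and its risk under policy $\theta$ are
\[
\ell_t(\phi):=\|v_t-H(w_t)f_\phi(x_t)\|^2,
\qquad
\calR_\theta(\phi):=\E_\theta\|v-H(w)f_\phi(x)\|^2 .
\]
Algorithm~\ref{alg} mixes the two gradient estimators
\[
g_t^{\score}:=y_t\,\nabla_\theta\log p_{\theta_t}(\hat c_t\mid x_t),
\qquad
g_t^{\plug}:=\bigl(f_{\phi_t}(x_t)^\top w_t\bigr)\nabla_\theta\log p_{\theta_t}(\hat c_t\mid x_t).
\]

\begin{algorithm}[ht]
\caption{DFHPG \citep{ben2026}}\label{alg}
\KwIn{$\phi_1\in\Phi$, $\theta_1\in\R^{d_\theta}$, $\alpha\in[0,1]$, and step sizes $\beta,\eta_1,\dots,\eta_T>0$}
\For{$t=1,\dots,T$}{
Receive $x_t$, draw $\hat c_t\sim p_{\theta_t}(\cdot\mid x_t)$, play $w_t=w^\star(\hat c_t)$, and record $v_t$ and $y_t$\;
$\phi_{t+1}=\Pi_\Phi\bigl(\phi_t-\eta_t\nabla\ell_t(\phi_t)\bigr)$, where $\Pi_\Phi$ is the Euclidean projection\;
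$\theta_{t+1}=\theta_t-\beta g_t$, where $g_t=\alpha g_t^{\score}+(1-\alpha)g_t^{\plug}$\;
}
\end{algorithm}

We write $\E_t:=\E[\,\cdot\mid\phi_t,\theta_t]$ and $\Var_t g:=\E_t\|g-\E_tg\|^2$. Every condition below is among the hypotheses of the original theorem.

\begin{assumption}[Decisions, costs, and densities]\label{as:policy}
The costs are bounded, and $\|w\|\le B_\calW$ on $\calW$. The density is continuously differentiable in $\theta$, and for all $x,\theta,\theta'$,
\[
\int\|\nabla_\theta p_\theta(\hat c\mid x)\|\,d\hat c\le M,
\qquad
\int\|\nabla_\theta p_\theta(\hat c\mid x)-\nabla_\theta p_{\theta'}(\hat c\mid x)\|\,d\hat c\le M_\nabla\|\theta-\theta'\|.
\]
\end{assumption}

\begin{assumption}[Nuisance class]\label{as:class}
The set $\Phi$ is convex and compact, with diameter $D_\Phi$, and contains a point $\phi^\star$ with $f_{\phi^\star}=f^\star$. For every $x$, the map $\phi\mapsto f_\phi(x)$ is $L_f$-Lipschitz and has norm at most $B_f$ on $\Phi$.
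\end{assumption}

\begin{assumption}[Nuisance loss]\label{as:loss}
Almost surely, $\|\nabla\ell_t\|\le G_\calR$ on $\Phi$. For every $\theta$, $\nabla^2\calR_\theta\succeq\lambda I$ on $\Phi$, where $\lambda>0$.
\end{assumption}

\begin{assumption}[Variances]\label{as:var}
$\Var_t g_t^{\score}\le\sigma_{\score}^2$ and $\Var_t g_t^{\plug}\le\sigma_{\plug}^2$.
\end{assumption}

\subsection{Convergence results}

Let $V^\star:=\inf V$, which is finite because $V$ is bounded, and let $\Delta_1:=V(\theta_1)-V^\star$. The policy update enters the analysis through three constants,
\[
L:=B_fB_\calW M_\nabla,\qquad
\kappa:=(1-\alpha)B_\calW ML_f,\qquad
\sigma_\alpha:=\alpha\sigma_{\score}+(1-\alpha)\sigma_{\plug}.
\]

\begin{theorem}[Stationarity, plug-in variant]\label{thm:main}
Under Assumptions~\ref{as:policy}--\ref{as:var}, suppose that $L\beta\le1$ and that $1/\eta_{t+1}\le1/\eta_t+\lambda$ for $1\le t<T$. Then
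\begin{equation}\label{eq:main}
\frac1T\sum_{t=1}^T\E\|\nabla V(\theta_t)\|^2
\le\frac{2\Delta_1}{\beta T}+L\beta\sigma_\alpha^2
+\frac{\kappa^2}{\lambda T}\Bigl[\Bigl(\frac1{\eta_1}-\lambda\Bigr)\|\phi_1-\phi^\star\|^2+G_\calR^2\sum_{t=1}^T\eta_t\Bigr].
\end{equation}
In particular, the following hold for every $T\ge1$ when $\beta=1/(L\sqrt T)$.
\begin{enumerate}
\item[\textup{(i)}] If $\eta_t=D_\Phi/(G_\calR\sqrt T)$, then
\[
\frac1T\sum_{t=1}^T\E\|\nabla V(\theta_t)\|^2\le\frac{2L\Delta_1+\sigma_\alpha^2}{\sqrt T}+\frac{2\kappa^2D_\Phi G_\calR}{\lambda\sqrt T}.
\]
\item[\textup{(ii)}] If $\eta_t=1/(\lambda t)$, then
\[
\frac1T\sum_{t=1}^T\E\|\nabla V(\theta_t)\|^2\le\frac{2L\Delta_1+\sigma_\alpha^2}{\sqrt T}+\frac{\kappa^2G_\calR^2(1+\log T)}{\lambda^2T}.
\]
\end{enumerate}
\end{theorem}

In the notation of \citet{ben2026}, $V=V^{\mathrm{cost}}$, $L=L^J_\theta$, and $\kappa=(1-\alpha)B_{\nabla w^\star_\theta}L_{f_\phi}$. The bounds of their Theorem~C.5 are exactly (i) and (ii) with $(G^J)^2/\sqrt T$ added to the right-hand side, where $G^J=B_fB_\calW M$. Theorem~\ref{thm:main} therefore implies their result, with the same step sizes.

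The proof, given in Appendices~\ref{app:reg}--\ref{app:main}, follows the potential
\begin{equation}\label{eq:potential}
\Psi_t:=\frac2\beta\bigl(V(\theta_t)-V^\star\bigr)+\frac{\kappa^2}{\lambda}\,\rho_t\|\phi_t-\phi^\star\|^2,
\qquad
\rho_t:=\frac1{\eta_t}-\lambda\ \ (t\le T),\quad \rho_{T+1}:=0 .
\end{equation}
In expectation, each round lowers $\Psi_t$ by at least $\|\nabla V(\theta_t)\|^2$, up to one noise term from each update.

The surrogate variant uses a reparameterization $\hat c=\mu_\theta(x,\varepsilon)$, where the noise $\varepsilon$ has a fixed law, and a surrogate loss $h^{\sur}(c,\hat c)$. It replaces $g_t^{\plug}$ in Algorithm~\ref{alg} by
\[
g_t^{\sur}:=\nabla_\theta\mu_{\theta_t}(x_t,\varepsilon_t)^\top\,\nabla_{\hat c}h^{\sur}\bigl(f_{\phi_t}(x_t),\hat c_t\bigr).
\]
Its objective is the real-valued function $V^\alpha(\theta):=\alpha V(\theta)+(1-\alpha)\E_\theta[h^{\sur}(f^\star(x),\hat c)]$.

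\begin{assumption}[Surrogate]\label{as:sur}
Almost surely, $\nabla_\theta\mu_\theta(x,\varepsilon)$ is $L_\mu$-Lipschitz in $\theta$ and has norm at most $G_\mu$. The gradient $\nabla_{\hat c}h^{\sur}(c,\hat c)$ is $L_c$-Lipschitz in $c$, is $L_{\hat c}$-Lipschitz in $\hat c$, and has norm at most $G_{\sur}$. Also, $\Var_tg_t^{\score}\le\sigma_{\score}^2$ and $\Var_tg_t^{\sur}\le\sigma_{\sur}^2$.
\end{assumption}

\begin{theorem}[Stationarity, surrogate variant]\label{thm:sur}
Under Assumptions~\ref{as:policy}--\ref{as:loss} and~\ref{as:sur}, Theorem~\ref{thm:main} holds for the surrogate variant with $V$ replaced by $V^\alpha$ (also in $\Delta_1$) and with $L,\kappa,\sigma_\alpha$ replaced by
\begin{gather*}
\tilde L:=\alpha L+(1-\alpha)(L_\mu G_{\sur}+G_\mu^2L_{\hat c}),\\
\tilde\kappa:=(1-\alpha)G_\mu L_cL_f,\qquad
\tilde\sigma_\alpha:=\alpha\sigma_{\score}+(1-\alpha)\sigma_{\sur}.
\end{gather*}
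\end{theorem}

Part (ii) is then Theorem~D.6 of \citet{ben2026} without its gradient-bound term $\tilde G_\alpha^2/\sqrt T$.

\paragraph{Scope of the analysis.}
Like the original results, these theorems concern stationarity with a fixed mixing weight, and they require realizability and uniform strong convexity. Variance-reduction baselines remain allowed (Remark~\ref{rem:baseline}). Table~\ref{tab} shows what replaces each of the six auxiliary results behind the original plug-in theorem.

\begin{table}[ht]
\centering\small
\caption{The two proofs of the plug-in theorem.}\label{tab}
\medskip
\begin{tabular}{lp{6.2cm}p{4.6cm}}
\toprule
Step & \citet{ben2026} & This paper\\
\midrule
Smoothness & Jacobian of the mean decision (Cor.~A.1), regularity of the plug-in objective (Lemma~C.1), descent lemma & One Taylor remainder for the density\\
Nuisance error & Two regret arguments (Prop.~B.1), then quadratic growth (Prop.~C.2) & One inequality for one round\\
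Bias & Gradient of a bias function (Prop.~C.2, Lemma~C.3) & Error in one scalar weight\\
Policy step & Young's inequality and the gradient bound $G^J$ (Lemma~C.4) & Completing a square\\
Summation & Three telescoping sums & One telescoping sum\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

The stationarity guarantee for DFHPG follows from a cancellation within each round: the nuisance error that biases the policy step also drives the progress of the nuisance step. One potential records this cancellation for both step-size schedules and both variants of the method, and it gives bounds no larger than the original ones.

\appendix

\paragraph{Organization.}
Appendices~\ref{app:reg} and~\ref{app:nuis} prove one lemma for each update, and Appendix~\ref{app:main} combines them. Appendix~\ref{app:sur} treats the surrogate variant. Throughout, $d_t:=\|\phi_t-\phi^\star\|$ and $m_t:=\E_tg_t$.

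\section{Regularity of the objective and the hybrid gradient}\label{app:reg}

The objective is a bounded function integrated against $p_\theta$, and the hybrid gradient is a single score function estimator whose weight approximates that function.

\begin{lemma}[Smoothness, bias, and variance]\label{lem:reg}
Under Assumptions~\ref{as:policy}, \ref{as:class}, and~\ref{as:var}, $V$ is differentiable, and for all $\theta,\delta\in\R^{d_\theta}$ and all $t$,
\begin{gather}
\bigl|V(\theta+\delta)-V(\theta)-\langle\nabla V(\theta),\delta\rangle\bigr|\le\tfrac L2\|\delta\|^2,\label{eq:smooth}\\
\|m_t-\nabla V(\theta_t)\|\le\kappa d_t,\qquad \Var_tg_t\le\sigma_\alpha^2.\label{eq:moments}
\end{gather}
\end{lemma}

\begin{proof}
Let $Q(x,\hat c):=f^\star(x)^\top w^\star(\hat c)$, so that $|Q|\le B_fB_\calW$ and $V(\theta)=\E_x\int Q\,p_\theta\,d\hat c$. For every $x$, the fundamental theorem of calculus and Tonelli's theorem give
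\begin{equation}\label{eq:taylor}
\int\bigl|p_{\theta+\delta}-p_\theta-\langle\nabla p_\theta,\delta\rangle\bigr|\,d\hat c
\le\|\delta\|\int_0^1\!\!\int\|\nabla p_{\theta+s\delta}-\nabla p_\theta\|\,d\hat c\,ds
\le\frac{M_\nabla}2\|\delta\|^2 .
\end{equation}
Integrating this remainder against $Q$ proves both $\nabla V(\theta)=\E_x\int Q\,\nabla p_\theta\,d\hat c$ and~\eqref{eq:smooth}.

Next, $g_t$ equals $\nabla_\theta\log p_{\theta_t}(\hat c_t\mid x_t)$ times the scalar $\bigl(\alpha c_t+(1-\alpha)f_{\phi_t}(x_t)\bigr)^\top w_t$. Given $(\phi_t,\theta_t,x_t,\hat c_t)$, this scalar has mean $(Q+R_t)(x_t,\hat c_t)$, where
\[
R_t(x,\hat c):=(1-\alpha)\bigl(f_{\phi_t}(x)-f_{\phi^\star}(x)\bigr)^\top w^\star(\hat c),
\qquad |R_t|\le(1-\alpha)L_fB_\calW\,d_t .
\]
Where $p_\theta>0$ we have $p_\theta\nabla\log p_\theta=\nabla p_\theta$. Where $p_\theta=0$, the density is at a minimum in $\theta$, so $\nabla p_\theta=0$. Hence $m_t-\nabla V(\theta_t)=\E_x\int R_t\,\nabla p_{\theta_t}\,d\hat c$, whose norm is at most $M\sup|R_t|\le\kappa d_t$. The variance bound is the triangle inequality for the seminorm $\sqrt{\Var_t}$.
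\end{proof}

\begin{remark}[Baselines]\label{rem:baseline}
Densities integrate to one, so letting $\delta\to0$ in~\eqref{eq:taylor} gives $\int\nabla p_\theta\,d\hat c=0$. Subtracting from $y_t$ an integrable baseline that depends only on $x_t$ and earlier rounds therefore leaves $m_t$ unchanged. Both theorems then hold with $\sigma_{\score}^2$ bounding the variance of the modified estimator.
\end{remark}

\section{One-step analysis of the nuisance estimator}\label{app:nuis}

Whatever the current policy is, the expected nuisance step points toward $\phi^\star$.

\begin{lemma}[Nuisance step]\label{lem:nuis}
Under Assumptions~\ref{as:policy}--\ref{as:loss}, $\ \E_td_{t+1}^2\le(1-2\lambda\eta_t)\,d_t^2+\eta_t^2G_\calR^2$.
\end{lemma}

\begin{proof}
Under every policy, $\E_\theta[v\mid x,w]=H(w)f_{\phi^\star}(x)$. Conditional means minimize mean squared error, so $\phi^\star$ minimizes every $\calR_\theta$. Put $u:=\phi_t-\phi^\star$ and $r(s):=\calR_{\theta_t}(\phi^\star+su)$ for $s\in[0,1]$. Then $r'(0)\ge0$ and $r''\ge\lambda d_t^2$, so
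\[
\E_t\langle\nabla\ell_t(\phi_t),u\rangle=r'(1)\ge\lambda d_t^2 .
\]
The equality differentiates under the expectation, which is valid because $\|\nabla\ell_t\|\le G_\calR$. Since $\Pi_\Phi$ is nonexpansive and fixes $\phi^\star$, we also have $d_{t+1}^2\le\|u-\eta_t\nabla\ell_t(\phi_t)\|^2$. Expanding the square and applying $\E_t$ gives the claim.
\end{proof}

\section{Convergence analysis: plug-in variant}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply~\eqref{eq:smooth} with $\delta=-\beta g_t$. Using $\E_t\|g_t\|^2=\|m_t\|^2+\Var_tg_t$, the condition $L\beta\le1$, and~\eqref{eq:moments}, we get
\begin{align}
\frac2\beta\bigl(\E_tV(\theta_{t+1})-V(\theta_t)\bigr)
&\le-2\langle\nabla V(\theta_t),m_t\rangle+\|m_t\|^2+L\beta\sigma_\alpha^2\notag\\
&=\|m_t-\nabla V(\theta_t)\|^2-\|\nabla V(\theta_t)\|^2+L\beta\sigma_\alpha^2\notag\\
&\le\kappa^2d_t^2-\|\nabla V(\theta_t)\|^2+L\beta\sigma_\alpha^2.\label{eq:policy}
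\end{align}
By the step-size condition, the weights in~\eqref{eq:potential} satisfy $\rho_{t+1}\le1/\eta_t$ for all $t\le T$. Dividing Lemma~\ref{lem:nuis} by $\eta_t$ therefore gives
\begin{equation}\label{eq:nuis}
\rho_{t+1}\E_td_{t+1}^2-\rho_td_t^2\le-\lambda d_t^2+\eta_tG_\calR^2 .
\end{equation}
Add $\kappa^2/\lambda$ times~\eqref{eq:nuis} to~\eqref{eq:policy}. The terms $\pm\kappa^2d_t^2$ cancel, leaving
\[
\E_t\Psi_{t+1}-\Psi_t\le-\|\nabla V(\theta_t)\|^2+L\beta\sigma_\alpha^2+\frac{\kappa^2G_\calR^2}{\lambda}\,\eta_t .
\]
Each $\Psi_t$ is bounded below and $\Psi_1$ is constant, so by induction each $\Psi_t$ is integrable. Take expectations, sum over $t\le T$, use $\Psi_{T+1}\ge0$, and divide by $T$. This is~\eqref{eq:main}.

For $\beta=1/(L\sqrt T)$ we have $L\beta\le1$, and the first two terms of~\eqref{eq:main} sum to $(2L\Delta_1+\sigma_\alpha^2)/\sqrt T$. The increments $1/\eta_{t+1}-1/\eta_t$ equal $0$ in (i) and $\lambda$ in (ii), so both schedules are admissible. In (i), the bracket in~\eqref{eq:main} is at most $D_\Phi^2/\eta_1+G_\calR^2T\eta_1=2D_\Phi G_\calR\sqrt T$. In (ii), $1/\eta_1=\lambda$, so the bracket equals $(G_\calR^2/\lambda)\sum_{t\le T}1/t\le G_\calR^2(1+\log T)/\lambda$.
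\end{proof}

\section{Convergence analysis: surrogate variant}\label{app:sur}

\begin{proof}[Proof of Theorem~\ref{thm:sur}]
We may assume $\inf V^\alpha>-\infty$, since otherwise the bounds are infinite. Lemma~\ref{lem:nuis} does not involve the policy update. Apart from this lower bound, Appendix~\ref{app:main} uses the objective and $g_t$ only through~\eqref{eq:smooth} and~\eqref{eq:moments}. It suffices to verify these two displays for $V^\alpha$ with constants $\tilde L,\tilde\kappa,\tilde\sigma_\alpha$.

For fixed $(x,\varepsilon)$, let $q(\phi,\theta):=h^{\sur}(f_\phi(x),\mu_\theta(x,\varepsilon))$. Its gradient $\nabla_\theta q=(\nabla_\theta\mu_\theta)^\top\nabla_{\hat c}h^{\sur}$ is a product of two bounded Lipschitz factors. It is therefore Lipschitz in $\theta$ with constant $L':=L_\mu G_{\sur}+G_\mu^2L_{\hat c}$, and Lipschitz in $\phi$ with constant $G_\mu L_cL_f$. The first property gives
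\[
\bigl|q(\phi^\star,\theta+\delta)-q(\phi^\star,\theta)-\langle\nabla_\theta q(\phi^\star,\theta),\delta\rangle\bigr|\le\tfrac{L'}2\|\delta\|^2 .
\]
Average over $(x,\varepsilon)$ and take the convex combination with~\eqref{eq:smooth}. This shows that $\nabla V^\alpha(\theta)=\alpha\nabla V(\theta)+(1-\alpha)\E_{x,\varepsilon}\nabla_\theta q(\phi^\star,\theta)$ and that $V^\alpha$ satisfies~\eqref{eq:smooth} with constant $\tilde L$.

Lemma~\ref{lem:reg} at $\alpha=1$, where $g_t^{\plug}$ plays no role, gives $\E_tg_t^{\score}=\nabla V(\theta_t)$. Hence
\[
\|m_t-\nabla V^\alpha(\theta_t)\|
=(1-\alpha)\bigl\|\E_{x,\varepsilon}\bigl[\nabla_\theta q(\phi_t,\theta_t)-\nabla_\theta q(\phi^\star,\theta_t)\bigr]\bigr\|
\le\tilde\kappa\,d_t .
\]
Finally, the triangle inequality for $\sqrt{\Var_t}$ gives $\Var_tg_t\le\tilde\sigma_\alpha^2$.
\end{proof}

\end{document}
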